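# The Signaling Cost of Order Optimal Channel Access in Unknown Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station assigns $M$ of $K$ channels to secondary users without knowing whether the spectrum is stochastic or adversarial. Ye and Wang give square-root and logarithmic regret bounds for the two cases, with a contact between the station and the users in every slot. We show that almost all of these contacts can be removed, and we determine how many must remain in stochastic environments. Our first algorithm has leading regret $2\sqrt{MKT}$ against oblivious adversaries, with $O(\sqrt T)$ contacts. In stochastic environments with a unique best channel set, it has leading regret $\sum_k\log T/\Delta_k$, with $O(\log T)$ expected contacts. Both regret bounds hold up to a factor arbitrarily close to one, a gap-free $O(K\log T)$ term and a constant. We then prove that every horizon-free algorithm with sublinear adversarial regret needs $(1-o(1))\log T/\lambda$ expected contacts in each such stochastic environment, where $(e^\lambda-1)/\lambda=1+\Delta$ and $\Delta$ is the smallest gap. A second algorithm comes arbitrarily close to this constant. It keeps both regret rates, at the price of a factor of order $\log K$ in the stochastic regret.**

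***Index Terms*—Batched bandits, best of both worlds, cognitive radio, combinatorial semi-bandits, signaling overhead.**

## I. Introduction

In a centralized cognitive radio network, a cognitive base station (CBS) tells $M$ secondary users (SUs) which of $K$ licensed channels to sense. Primary traffic may be statistically regular, or it may be shaped by attackers. An access rule should perform well in either case without being told which one it faces.

Ye and Wang [1] treat this task as a combinatorial semi-bandit. With $S=\binom KM$, their adversarial regret bound has leading term $(M\sqrt K+\sqrt S)\sqrt T$. Their stochastic bound multiplies $\log T/\Delta_k$ by $\frac14(M+\sqrt{S/(KM)})^2$. They identify communication with the CBS as the main cost of a centralized design, and their algorithm communicates in every slot. The semi-bandit algorithms with optimal regret orders [3]–[5] also use feedback in every slot.

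We strengthen these guarantees by obtaining them from rare contacts. Throughout, the adversary is oblivious, the horizon is unknown, and stochastic environments have a unique best channel set. Our contributions are as follows.

- Algorithm 1 replaces the two coefficients above by $2\sqrt{MK}$ and $1$, up to a factor $1+O(\epsilon)$ for any fixed $\epsilon$. It uses $O(\sqrt T)$ contacts in every environment and $O(\log T)$ expected contacts in stochastic ones. We also bound both costs under corruptions (Theorems 1 and 2).
- Sublinear adversarial regret alone forces $(1-o(1))\log T/\lambda(\Delta)$ expected contacts in every stochastic environment (Theorem 3). For small gaps this is about $\log T/(2\Delta)$.
- Algorithm 2 attains this constant within $1+O(\epsilon)$, with square-root adversarial regret and logarithmic stochastic regret (Theorem 4). Its stochastic regret exceeds the optimal order by a factor of order $\log K$.

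Section II reviews related work and Section III gives the model. Sections IV and V present the algorithms and their analysis. Section VI evaluates the constants and Section VII concludes.

## II. Related Work

Bubeck and Slivkins [6] initiated the study of bandit algorithms for both regimes. Zimmert and Seldin [2] obtained optimal orders for $M=1$ with Tsallis entropy. For general $M$, Zimmert, Luo and Wei [3] proved stochastic regret $O(\sum_k\log T/\Delta_k)$ plus a constant, and adversarial regret $O(\sqrt{MKT})$. The latter is optimal for $M\le K/2$. They also give a sharper bound for $M>K/2$ and allow adaptive adversaries, and we do not recover these two features. Later work adds adaptivity [4] and computational efficiency [5].

Rare contacts correspond to batched bandits [7], [8]. In purely stochastic problems, a horizon-free algorithm can have logarithmic regret with $O(\log\log T)$ expected batches [9]. Theorem 3 therefore shows an exponential price for robustness. For adversarial rewards and $M=1$, Esfandiari et al. [10] proved regret lower bounds $\Omega(T/\sqrt B)$ for $B$ predetermined batches and $\Omega(T/B)$ for adaptive ones. Qiao and Wu [11] study externally imposed batches. We know of no earlier work that determines the number of stochastic batches needed by an adversarially robust algorithm.

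We borrow several tools. The Tsallis term, the reduced-variance estimator and the self-bounding argument follow [2]. Regularizing the complement of the marginals follows [3], and using Shannon entropy to absorb stale feedback follows [12]. Bubeck et al. [13] combine fixed and random communication rounds for two players who adapt locally between rounds. Paying for change detection with accumulated negative regret is an idea of Auer and Chiang [14]. Our additions are a correction that cancels the cost of batching for $M$-sets, and an accounting of detection delays that gives the exact contact constant.

## III. System Model and Problem Formulation

### A. System Model

Let $1\le M<K$. In slot $t$ the SUs sense a set $a_t$ of $M$ channels. The reward $r_{t,k}\in\{0,1\}$ equals one if channel $k$ is idle and not attacked. The loss is $l_{t,k}=1-r_{t,k}$.

The SUs store their results until a *contact*, which takes place at the end of a slot. They then upload everything stored. The CBS replies with the slot of the next contact and all actions up to that slot. An initial schedule is sent before slot 1. The CBS knows only $K$ and $M$, and it may randomize. We write $N(T)$ for the number of contacts in the first $T$ slots. We count contacts, not bits.

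### B. Environment Regime

*1) Adversarial regime:* The table $(r_{t,k})$ is arbitrary and fixed in advance.

*2) Stochastic regime:* Channel states are independent across slots, and there are no attacks. The idle probabilities $\mu_k(t)$ may vary with $t$, but their differences do not. This covers the stochastic and periodically stochastic regimes of [1]. The set $a^\star$ of the $M$ best channels is unique. For $k\notin a^\star$, define
$$\Delta_k=\min_{i\in a^\star}\mu_i(t)-\mu_k(t),\qquad \Delta=\min_{k\notin a^\star}\Delta_k,\qquad H=\sum_{k\notin a^\star}\frac1{\Delta_k}.$$
Gaps in [1] are measured from the best channel. For $M\ge2$, the lower bound of [15] requires measuring them from the $M$-th best, as we do here.

*3) Stochastic regime with corruptions:* In addition, sets $\Omega_t$ fixed in advance are attacked, which sets their rewards to zero. We put $C=\sum_{t\le T}|\Omega_t\cap a^\star|$.

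### C. Problem Formulation

We want both $N(T)$ and the regret
$$R(T)=\max_{|a|=M}\mathbb E\sum_{t=1}^T\langle r_t,\mathbf 1_a-\mathbf 1_{a_t}\rangle$$
to be small. For $x\in(0,1]$, let $\lambda(x)$ be the positive solution of
$$\frac{e^\lambda-1}{\lambda}=1+x.\tag{1}$$
The power series of the left side shows that $\lambda$ is increasing and concave, with $x\le\lambda(x)\le2x$.

We fix $\epsilon\in(0,1/10]$, assume $T\ge2$, and write $\Lambda=\log(eK/M)$. The symbol $c$ denotes absolute constants, and $c_\epsilon$ denotes constants that depend only on $\epsilon$. Their values may change from line to line.

## IV. Proposed Algorithms

### A. Access in Frames

Algorithm 1 updates a regularized leader once per frame. At one random slot of the frame, it makes an extra contact and shifts its marginals toward the channels just found idle.

Let $\mathcal P=\{x\in[0,1]^K:\sum_kx_k=M\}$, let $\mathrm{Ent}$ be the binary entropy in nats, and let $\gamma=\epsilon\sqrt{K/M}/\Lambda\ge0.8\epsilon$. Define $F(x)=\sum_k\phi(x_k)$, where
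$$\phi(x)=4\sqrt x-2x-2x^2+\phi_1(x),\qquad \phi_1(x)=\frac{4\epsilon}{\sqrt M}\big(\sqrt{1-x}-1+x\big)+\gamma\,\mathrm{Ent}(x).$$
Then $\phi\ge0$, $\phi(0)=\phi(1)=0$, and
$$w(x):=-\phi''(x)=x^{-3/2}+4+\frac{\epsilon}{\sqrt M}(1-x)^{-3/2}+\frac{\gamma}{x(1-x)}.$$

*Frame length.* The CBS keeps a loss estimate $\hat L$ and a clock $\tau\ge\tau_0=25\epsilon^{-8}$. For $s\ge0$, set
$$\beta=\tfrac14\sqrt{\tau+s},\qquad q=\operatorname*{argmin}_{x\in\mathcal P}\{\langle\hat L,x\rangle-\beta F(x)\},\qquad h_k=\frac1{\beta w(q_k)}.\tag{2}$$
Since $\phi'$ is infinite at both ends, $0<q_k<1$. Take the smallest solution of
$$s=\min\Big\{\epsilon\tau,\ \epsilon^2\min_k\frac{q_k(1-q_k)}{h_k}\Big\}.\tag{3}$$
The right side is continuous in $s$. It lies in $[1/\epsilon,\epsilon\tau]$ because $q_k(1-q_k)/h_k\ge\beta\gamma$. Hence a solution exists. The frame has $n=\lfloor s\rfloor$ slots, so
$$n\ge(1-\epsilon)s,\qquad nh_k\le\epsilon^2q_k(1-q_k).\tag{4}$$

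*Sampling.* We draw an action with marginals $x\in\mathcal P$ by systematic sampling [16]. Lay intervals of lengths $x_k$ on $[0,M)$ in decreasing order of length. Select those containing one of $\xi,\xi+1,\dots,\xi+M-1$, where $\xi$ is uniform on $(0,1)$ and is drawn afresh in each slot.

*Correction.* Let $V=\sum_kq_k(1-q_k)$. Define a probability vector $\pi$ and a matrix $P$ by
$$\pi_k\propto\begin{cases}q_k(1-q_k),&V\ge1/2,\\ \mathbb 1(q_k>1/2)(1-q_k),&V<1/2,\end{cases}\qquad P=\sum_kh_k(e_k-\pi)(e_k-\pi)^\top.$$
Note that $P\mathbf 1=0$. After the $\sigma$-th slot of the frame, the marginals become
$$x=q+(1+\epsilon)nP\hat r,\qquad \hat r_k=\mathbb 1(k\in a_\sigma)\,r_{\sigma,k}/q_k.\tag{5}$$

*Estimation.* If slot $t$ uses marginals $x_t$, put
$$\hat l_{t,k}=b_{t,k}+\frac{\mathbb 1(k\in a_t)(l_{t,k}-b_{t,k})}{x_{t,k}}.\tag{6}$$
Here $b_{t,k}=1/2$ if $k$ was sensed fewer than $\kappa_k=\lfloor\epsilon q_k^2/h_k\rfloor$ times earlier in the frame, and $b_{t,k}=0$ otherwise.

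**Algorithm 1: Channel Access in Frames**

Start with $\hat L=0$ and $\tau=\tau_0$, and repeat:

1. Compute $s,n,q,P$. Draw $\sigma$ uniformly from $\{1,\dots,n\}$.
2. Play $\sigma$ slots with marginals $q$, then make a contact.
3. If $\sigma<n$, play $n-\sigma$ slots with marginals (5), then make a contact.
4. Add the estimates (6) of the frame to $\hat L$, and add $s$ to $\tau$.

### B. Guarded Access

Algorithm 2 commits to a candidate set and inspects it on a geometric grid with a random phase. Its main subroutine, the *guard*, takes an action $\hat a$, a channel $i_0\in\hat a$, and numbers $\delta_k\in(0,1]$ for $k\notin\hat a$. With $\delta=\min_k\delta_k$, set
$$\Gamma=\lceil e^{1/\epsilon}\rceil,\quad \theta=\frac6{\epsilon^2}\log\frac{4\Gamma K^2}{\epsilon^2},\quad \lambda_0=\lambda((1-8\epsilon)\delta),\quad v_j=\Big\lceil\frac{2K\theta}{\delta^2}\Big\rceil\Gamma^{j-1}.$$

The guard runs epochs $j=1,2,\dots$. Epoch $j$ consists of trials of levels $d=0,1,\dots$, and it ends when a trial succeeds. A trial lasts at most $v_{j+1}$ slots and uses
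$$p_k=\frac{2^d\theta}{\delta_k^2v_j},\qquad \rho_k=2^{-d}\epsilon\delta_kv_j.$$

*Actions.* Independently in each slot, the trial plays $(\hat a\setminus\{i_0\})\cup\{k\}$ with probability $p_k$ for each $k\notin\hat a$. Otherwise it plays $\hat a$.

*Alarm.* Let $\hat r_{t,k}$ be $\mathbb 1(k\in a_t)r_{t,k}$ divided by the probability of sensing $k$. For $i\in\hat a$ and $k\notin\hat a$, let $Z_{ik}(s)$ be the sum of $\hat r_{t,i}-\hat r_{t,k}$ over the first $s$ slots of the trial. The *alarm time* is the first $s$ at which some pair satisfies
$$Z_{ik}(s)<\delta_ks-\rho_k.$$
The trial fails at the first contact at or after the alarm time. It succeeds if it completes $v_{j+1}$ slots with no alarm.

*Contacts.* At level 0, draw $\xi$ uniformly from $(0,1)$ and make contacts after the trial's slots
$$\big\lceil v_j\big(e^{\lambda_0(\xi+n)}-1\big)\big\rceil,\qquad n=0,1,\dots.\tag{7}$$
At level $d\ge1$, make a contact every $\lceil2^{-d}\epsilon\delta v_j\rceil$ slots. At every level, also make one after slot $v_{j+1}$.

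*Quitting.* A trial of level $d\ge1$ is a *retry* of weight $2^d$. If starting a retry in epoch $j$ would raise the total weight of the guard's retries above $\epsilon j/\Gamma$, the guard quits instead. Thus every trial has $2^d\le j\le\Gamma^{j-1}$, which gives
$$\sum_kp_k\le\tfrac12,\qquad 1\le1/p_k\le\rho_k.\tag{8}$$

**Algorithm 2: Guarded Channel Access**

For stages $m=1,2,\dots$:

1. Run a fresh copy of Algorithm 1 for $2^m$ slots.
2. Survey the channels by playing $\lceil8K^2m^2\epsilon^{-2}\log(2K^2m^4/\epsilon)\rceil$ independent uniform actions, then make a contact. Let $\hat\mu_k$ be the survey average of $\frac KM\mathbb 1(k\in a_t)r_{t,k}$.
3. Let $\hat a$ hold the $M$ largest estimates, and let $i_0$ have the smallest estimate in $\hat a$. Put $\hat\Delta_k=\hat\mu_{i_0}-\hat\mu_k$ for $k\notin\hat a$.
4. If every $\hat\Delta_k\ge1/m$, run the guard with $\delta_k=\min\{1,(1-2\epsilon)\hat\Delta_k\}$ until it quits.

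## V. Regret and Signaling Analysis

We first check that Algorithm 1 is well defined. We then split its regret into stability and penalty terms, which yields one bound for all regimes.

**Lemma 1:** The vector (5) lies in $\mathcal P$ and satisfies $x_k\ge(1-\epsilon)q_k$. Given the start of the frame, $\mathbb E[x_k\mid\sigma]\le2q_k$.

*Proof:* Consider the step function equal to $1-q_k$ on the interval of channel $k$. It is nondecreasing, takes values in $[0,1]$, and has integral $V$. Hence $\sum_{k\in a_\sigma}(1-q_k)\le V+1$. We claim that
$$\sum_{k\in a_\sigma}\frac{\pi_k}{q_k}\le3,\qquad \pi_kV\le2(1-q_k),\qquad \pi_k(V+1)\le3q_k.\tag{9}$$
For $V\ge1/2$, these follow from $(V+1)/V\le3$.

For $V<1/2$, let $u_+=\sum_{q_k>1/2}(1-q_k)$ and $u_-=\sum_{q_k\le1/2}q_k$. Then $V\le u_++u_-\le2V<1$, and $u_+-u_-$ is an integer. So $u_+=u_-\ge V/2>0$. Thus $\pi$ is well defined and the middle inequality holds. The other two hold because $\pi$ is supported on $\{k:q_k>1/2\}$.

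Write $nP\hat r=\nu-\pi\sum_k\nu_k$, where $\nu_k=nh_k(\hat r_k-\langle\pi,\hat r\rangle)$. By (4) and (9),
$$-3\epsilon^2q_k(1-q_k)\le\nu_k\le\epsilon^2(1-q_k)\mathbb 1(k\in a_\sigma).$$
Therefore $-3\epsilon^2V\le\sum_k\nu_k\le\epsilon^2(V+1)$, and
$$-6\epsilon^2q_k\le n(P\hat r)_k\le\epsilon^2(1-q_k)\mathbb 1(k\in a_\sigma)+3\epsilon^2\pi_kV.$$
The right side is at most $7\epsilon^2(1-q_k)$, and its mean is at most $10\epsilon^2q_k$. The claims follow from $\mathbf 1^\top P=0$ and $\epsilon\le1/10$. ∎

Let $J$ be the frame containing slot $T$, and let $T'$ be its last slot. Let $\tau_j$ be the clock after frame $j$, and put $\beta_j=\sqrt{\tau_j}/4$. Every slot $t$ of frame $j$ satisfies $t\le\tau_j$. By (3) and (4), $T'\le(1+2\epsilon)T+c_\epsilon$. Write $q_t$ for the vector $q$ of the frame containing $t$, and define
$$g(x)=\frac{1+3x}{2xw(x)}+\frac{\phi(x)}8.$$

When comparing with an action $a$, we replace the rewards after slot $T$ by $\mathbf 1_a$. This does not change $T'$ or $(q_t)_{t\le T'}$, and the added slots have nonnegative regret. Let $R'_a$ be the resulting expected regret against $a$ through slot $T'$. Then $R(T)\le\max_aR'_a$.

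**Lemma 2:** In every regime and for every $a$,
$$R'_a\le U:=(1+c\epsilon)\,\mathbb E\sum_{t\le T'}\frac1{\sqrt t}\sum_kg(q_{t,k})+c_\epsilon\big(K+(K-M)\log T\big).$$

*Proof:* It suffices to treat a fixed reward table. For frame $j$, let $q^{(j)}$ be its vector $q$, let $\hat L_j$ be the estimate at its start, and let $\hat G_j=\hat L_{j+1}-\hat L_j$. Put $\Phi_\beta(L)=\min_{x\in\mathcal P}\{\langle L,x\rangle-\beta F(x)\}$. Telescoping and $F(\mathbf 1_a)=0$ give
$$\sum_{j\le J}\langle q^{(j)}-\mathbf 1_a,\hat G_j\rangle\le\sum_{j\le J}\mathrm{stab}_j+\underbrace{\beta_0\max_{\mathcal P}F+\sum_{j\le J}(\beta_j-\beta_{j-1})F(q^{(j)})}_{\textit{penalty}},\tag{10}$$
where $\mathrm{stab}_j=\langle q^{(j)},\hat G_j\rangle+\Phi_{\beta_j}(\hat L_j)-\Phi_{\beta_j}(\hat L_{j+1})$.

The event $j\le J$ is determined at the start of frame $j$. Condition on that history, drop the index $j$, and number the frame's slots $1,\dots,n$. Then $\mathbb E\hat G=G:=\sum_tl_t$.

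*Stability.* Let $D$ be the Bregman divergence of $-\phi$, and let $z_k=\hat G_k-\langle\pi,G\rangle$. All points of $\mathcal P$ have the same coordinate sum, so the optimality of $q$ gives
$$\mathrm{stab}\le\sum_kf_k(z_k),\qquad f_k(z)=\max_{y\in[0,1]}\{(q_k-y)z-\beta D(y,q_k)\}.$$
Each estimate (6) is at most $1/x_{t,k}$. At most $\kappa_k$ of them are negative, and those are at least $-1/(2x_{t,k})$. Lemma 1 and (4) therefore give
$$-\epsilon q_k\le h_kz_k\le\epsilon(1-q_k).$$

Take $z\le0$ in this range. The maximizer $y\ge q_k$ satisfies $|z|=\beta\int_{q_k}^yw$. Since $y^{3/2}w(y)$ is nondecreasing, $h_k|z|\ge2q_k(1-\sqrt{q_k/y})$. Consequently
$$f_k''(z)=\frac1{\beta w(y)}\le h_k\Big(\frac y{q_k}\Big)^{3/2}\le h_k\Big(1-\frac{h_k|z|}{2q_k}\Big)^{-3}.$$
Integrating twice from $f_k(0)=f_k'(0)=0$ gives
$$f_k(z)\le \frac{h_kz^2}{2-h_k|z|/q_k}\le\frac{1+\epsilon}2h_kz^2.$$
For $z\ge0$, the same argument applies with $1-y$ and $1-q_k$, because $(1-y)^{3/2}w(y)$ is nonincreasing. Thus
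$$\mathbb E\,\mathrm{stab}\le\frac{1+\epsilon}2\Big(G^\top PG+\sum_kh_k\operatorname{Var}\hat G_k\Big).\tag{11}$$

*Cancellation.* Since $P\mathbf 1=0$, we have $\mathbb E[x\mid\sigma]=q-(1+\epsilon)nPl_\sigma$. The slot $\sigma$ is uniform and the losses do not depend on it. The expected loss of the frame is therefore
$$\langle q,G\rangle-(1+\epsilon)\sum_{1\le\sigma<t\le n}l_\sigma^\top Pl_t.$$
The last sum cancels the cross terms of $G^\top PG$ in (11). Each diagonal term satisfies $l_t^\top Pl_t\le\sum_kh_k$.

Let $\omega_k$ be the probability that $k$ is sensed at least $\kappa_k$ times in the frame. The estimation errors are martingale differences, so
$$\operatorname{Var}\hat G_k\le n\,\frac{1+3\omega_k}4\Big(\frac1{(1-\epsilon)q_k}-1\Big).$$
Combining these facts,
$$\mathbb E[\text{frame loss}-\langle q,G\rangle+\mathrm{stab}]\le n\,\frac{1+\epsilon}{1-\epsilon}\sum_k\frac{h_k}{8q_k}(1+3q_k+3\omega_k).\tag{12}$$

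If $\kappa_k\ge1$, Markov's inequality and Lemma 1 give $\omega_k\le2nq_k/\kappa_k\le4nh_k/(\epsilon q_k)\le4\epsilon$.

If $\kappa_k=0$, then $\epsilon q_k^2<h_k\le q_k^{3/2}/\beta$. This implies $q_k<1/2$ and $h_k/q_k\le1/(\epsilon\beta^2)$. There are at most $2(K-M)$ such channels, because $\sum_k(1-q_k)=K-M$.

Hence (12) is at most
$$\frac{(1+c\epsilon)n}{\sqrt{\tau_j}}\sum_k\frac{1+3q_k}{2q_kw(q_k)}+\frac{c_\epsilon n(K-M)}{\tau_j}.$$

*Penalty.* By (3) and (4), $\beta_j-\beta_{j-1}\le(1+c\epsilon)n/(8\sqrt{\tau_j})$. The inequalities $\sqrt{1-x}\le1-x/2$ and $\mathrm{Ent}(x)\le x\log(e/x)$, together with concavity, give
$$\sum_k\phi_1(x_k)\le2\epsilon\sqrt M+\gamma M\Lambda\le3\epsilon\sqrt{MK}\qquad(x\in\mathcal P).\tag{13}$$
In particular, $\beta_0\max_{\mathcal P}F\le c_\epsilon K$. Summing over frames in (10) and using $t\le\tau_j$ completes the proof. ∎

### A. Adversarial Regime

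**Theorem 1:** For every reward table fixed in advance, Algorithm 1 satisfies
$$R(T)\le(2+c\epsilon)\sqrt{MKT}+c_\epsilon K\log T.$$
On every run,
$$N(T)\le c_\epsilon\Lambda\big(1+\sqrt{MT/K}\big).$$

The coefficient $2\sqrt{MK}$ equals that of [1] for $M=1$. It is strictly smaller for $M\ge2$, since $S\ge K$. For $M=1$, regret $O(\sqrt{KT})$ requires $\Omega(\sqrt{T/K})$ contacts [10].

*Proof:* We first show that
$$g(x)-\tfrac18\phi_1(x)\le\min\{\sqrt x,\ 3(1-x)/\epsilon\}.\tag{14}$$
With $y=\sqrt x$, the left side is at most $\frac{y(1+3y^2)}{2(1+4y^3)}+\frac y2-\frac{y^2}4$. This is at most $y$ whenever $2y^3+4y^2-3y+\frac12\ge0$. Since $y^3\ge y/3-2/27$, that polynomial is at least $4y^2-\frac73y+\frac{19}{54}$, whose discriminant is negative. The second bound in (14) follows from $xw(x)\ge\gamma/(1-x)$ and the tangent inequality $4\sqrt x-2x-2x^2\le4(1-x)$.

By (13) and (14), $\sum_kg(q_{t,k})\le(1+\epsilon)\sqrt{MK}$. Lemma 2 now gives the regret bound.

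Let $n(t)$ be the length of the frame containing $t$. Each frame has at most two contacts, so (3) gives
$$N(T)\le\sum_{t\le T'}\frac2{n(t)}\le c_\epsilon\sum_{t\le T'}\max\Big\{\frac1t,\ \max_k\frac1{\sqrt t\,q_{t,k}(1-q_{t,k})w(q_{t,k})}\Big\}.\tag{15}$$
Since $x(1-x)w(x)\ge\gamma$, each summand is at most $c_\epsilon\max\{1/t,\Lambda\sqrt{M/(Kt)}\}$. The first entry is the larger only if $t\le K/M$, and $\sum_{t\le K/M}1/t\le\Lambda$. ∎

### B. Stochastic Regime

**Theorem 2:** In the stochastic regime with corruption level $C\ge0$, Algorithm 1 satisfies
$$R(T)\le(1+c\epsilon)H\log T+c_\epsilon\Big((K-M)\log T+\frac K\Delta+\sqrt{C\big(H\log T+K/\Delta\big)}\Big),$$
$$\mathbb EN(T)\le c_\epsilon\Big(\frac{\sqrt{MK}\log T}\Delta+\sqrt{\frac{MC\log T}\Delta}\Big).$$

Since $K-M\le H$, the regret for $C=0$ is $O(H\log T)$ plus a constant. This is the order obtained in [3], now with logarithmically many contacts.

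*Proof:* For $q\in\mathcal P$, put $u=\sum_{k\notin a^\star}q_k=\sum_{i\in a^\star}(1-q_i)\le M$. The non-entropy part of $\sum_k\phi_1(q_k)$ is at most $2\epsilon u+4\epsilon\sqrt u$, and $\sqrt u\le\sum_{k\notin a^\star}\sqrt{q_k}$. By the symmetry and concavity of the entropy,
$$\sum_k\mathrm{Ent}(q_k)\le2u\log(eK/u)\le8\Lambda M^{1/4}u^{3/4}.$$
Apply the first bound of (14) outside $a^\star$ and the second inside it. This yields
$$\sum_kg(q_k)\le(1+\epsilon)\sum_{k\notin a^\star}\sqrt{q_k}+c_\epsilon K^{1/2}M^{-1/4}u^{3/4}.\tag{16}$$

Let $u_t$ be the value of $u$ for $q_t$, and let $Q=\sum_{t\le T'}u_t$. Use $u_t\le M$ for $t\le Q/M$, and Hölder's inequality for the remaining slots. Then
$$\sum_{t\le T'}\frac{u_t^{3/4}}{\sqrt t}\le2M^{1/4}\sqrt Q+Q^{3/4}(2M/Q)^{1/4}\le4M^{1/4}\sqrt Q.$$

Define $Y=\mathbb E\sum_{t\le T'}\sum_{k\notin a^\star}\Delta_kq_{t,k}$, so that $\mathbb EQ\le Y/\Delta$. Insert (16) in Lemma 2, apply the Cauchy–Schwarz and Jensen inequalities, and use $H\le K/\Delta$. We obtain
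$$U\le\Big((1+c\epsilon)\sqrt{H\log T}+c_\epsilon\sqrt{K/\Delta}\Big)\sqrt Y+B\le\sqrt{A(1-\epsilon)Y}+B,$$
where $A=(1+c\epsilon)H\log T+c_\epsilon K/\Delta$ and $B=c_\epsilon(K+(K-M)\log T)$.

The conditional expected regret of a slot $t\le T$ against $a^\star$ is at least $\sum_{k\notin a^\star}\Delta_kx_{t,k}-|\Omega_t\cap a^\star|$. For $T<t\le T'$, the same holds without the attack term. Lemma 1 therefore gives
$$(1-\epsilon)Y-C\le R'_{a^\star}\le U.$$
Hence $U\le\sqrt{A(U+C)}+B$, which implies $U\le A+2B+2\sqrt{AC}$. This proves the regret bound. It also shows that $Y\le c_\epsilon(K\log T/\Delta+C)$.

Finally, $x(1-x)w(x)\ge\epsilon/\big(2\sqrt{M\min\{x,1-x\}}\big)$, and $\min\{q_{t,k},1-q_{t,k}\}\le u_t$ for every $k$. So (15) gives
$$\mathbb EN(T)\le c_\epsilon\,\mathbb E\sum_{t\le T'}\Big(\frac1t+\sqrt{\frac{Mu_t}t}\Big)\le c_\epsilon\Big(\log T+\sqrt{\frac{MY\log T}\Delta}\Big).$$
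Substituting the bound on $Y$ finishes the proof. ∎

### C. Lower Bound on Signaling

**Theorem 3:** Suppose that an algorithm does not know the horizon and that its worst-case adversarial regret is $o(T)$. Then, in every stochastic environment,
$$\liminf_{T\to\infty}\frac{\mathbb EN(T)}{\log T}\ge\frac1{\lambda(\Delta)}.$$

*Proof:* Obtain $a'$ from $a^\star$ by exchanging its worst channel for the best channel outside it. Its expected reward is smaller by $\Delta$ per slot. For real $t\ge1$, let $t^+$ be the first contact slot greater than $t$, with $t^+=\infty$ if there is none.

Fix an integer $t$. Consider a second environment that agrees with the given one through slot $t$ and has reward vector $\mathbf 1_{a'}$ afterwards. Couple the two runs through their first $t$ reward vectors and the algorithm's random choices. The slot $t^+$ and all actions up to it are scheduled by the end of slot $t$, so they are the same in both runs.

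In the second environment, the first $t$ slots contribute at least $-\Delta t$ to the expected regret against $a'$. Each later slot $s$ contributes at least $\mathbb 1(a_s\ne a')$. The adversarial guarantee at horizon $8t$ therefore gives
$$o(t)\ge-\Delta t+\mathbb E[\min\{t^+,8t\}-t]-\mathbb E\,\#\{s\le8t:a_s=a'\},$$
where both expectations refer to the original environment. The last one is at most $R(8t)/\Delta=o(t)$. Thus
$$\mathbb E\min\{t^+/t,8\}\le1+\Delta+o(1).\tag{17}$$
This extends to real $t$ because $t^+=\lfloor t\rfloor^+$.

Write $\lambda=\lambda(\Delta)$ and $\chi=e^\lambda-1-\Delta>0$. The contacts cut $[1,T]$ into at most $N(T)+1$ intervals. On such an interval $[t_0,t_0e^x)$,
$$\int_{t_0}^{t_0e^x}\min\{t^+/t,8\}\frac{dt}t\ge\int_0^x\min\{e^y,8\}\,dy\ge e^\lambda x-\lambda\chi.$$
The last step bounds a convex function of $x$ by its tangent at $\lambda$, using $e^\lambda<8$ and (1). Sum over the intervals, take expectations and apply (17):
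$$(1+\Delta+o(1))\log T\ge e^\lambda\log T-\lambda\chi\,(\mathbb EN(T)+1).$$
Rearranging gives the result. ∎

### D. Attaining the Lower Bound

**Theorem 4:** For every reward table fixed in advance, Algorithm 2 satisfies
$$R(T)\le c\sqrt{MKT}+c_\epsilon K^4\log^4T,\qquad N(T)\le c_\epsilon\Lambda\big(\sqrt{MT/K}+\log^3T\big).$$
In every stochastic environment without corruptions,
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le c_\epsilon H\log K,\qquad \limsup_{T\to\infty}\frac{\mathbb EN(T)}{\log T}\le\frac{1+c\epsilon}{\lambda(\Delta)}.$$

With Theorem 3, this identifies $1/\lambda(\Delta)$ as the infimum of the contact constant over horizon-free algorithms with $O(\sqrt T)$ adversarial and $O(\log T)$ stochastic regret. The constant depends on neither $K$ nor $M$. The proof rests on three properties of the guard.

**Lemma 3:** Claims (a) and (b) concern a guard cut off after a given number of slots, at most $T$, on any reward table.

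(a) It makes at most $(1+9\epsilon)\log(\Gamma T)/\lambda_0$ contacts. It senses each $k\notin\hat a$ at most $c_\epsilon\log K\log T/\delta_k^2$ times in expectation.

(b) Its expected regret against any action is at most $c_\epsilon K\log K\,(M+\log T)/\delta^2$.

(c) In the stochastic regime, suppose that $\hat a=a^\star$ and $(1+\epsilon)\delta_k\le\Delta_k$ for all $k\notin\hat a$. Then the probability that the guard ever quits is at most $\epsilon$.

*Proof:* (a) Epoch $j\ge2$ follows a successful trial of length $v_j\ge\Gamma^{j-1}$. So at most $E=\log(\Gamma T)/\log\Gamma$ epochs begin.

A level-0 trial has at most $\log(1+\Gamma)/\lambda_0+2\le(\log\Gamma+5)/\lambda_0$ contacts. A retry has at most $2^{d+1}\Gamma/(\epsilon\delta)$. By the quitting rule, all retries together have at most $2E/\delta\le4E/\lambda_0$ contacts. The contact bound follows from $\log\Gamma\ge1/\epsilon$.

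The sum of $2^d$ over all trials is at most $2E$. Hence the sum of $p_k$ over all slots is at most $2E\theta\Gamma/\delta_k^2$.

(b) Fix $i\in\hat a$ and $k\notin\hat a$, and call $\sum_t(r_{t,i}-r_{t,k})$ the *lead*. Condition on the history at the start of a trial in epoch $j$. Draw its actions for all $v_{j+1}$ slots in advance. Its alarm time is then independent of the phase $\xi$ in (7).

Let $\bar s$ be the minimum of the alarm time, $v_{j+1}$, and the number of slots left before the cutoff. There is no alarm before $\bar s$, and one slot lowers $Z_{ik}$ by at most $1/p_k$. By (8),
$$Z_{ik}(\bar s)\ge\delta_k\bar s-3\rho_k.$$
By optional stopping, the expected lead gained in the first $\bar s$ slots equals $\mathbb EZ_{ik}(\bar s)$.

Further slots count only if there is an alarm at $\bar s$, and each lowers the lead by at most one. For $d\ge1$ there are at most $\rho_k$ such slots.

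For $d=0$, the first grid point $v_je^{\lambda_0(\xi+n)}$ at or above $\bar s+v_j$ equals $(\bar s+v_j)e^{\lambda_0\xi'}$, where $\xi'$ is uniform on $(0,1)$ given the actions. By (1), the expected number of further slots is at most
$$(1-8\epsilon)\delta(\bar s+v_j)+1.$$
The part proportional to $\bar s$ is covered by $\delta_k\bar s$. In either case, the expected lead gained in the trial is at least
$$\delta_kv_{j+1}\Pr(\text{success by the cutoff})-4\rho_k-(1-8\epsilon)\delta_kv_j\,\mathbb 1(d=0).$$

Over all trials of epoch $j$, the subtracted terms total at most $\delta_kv_j$. Epoch $j\ge2$ begins only after a success in epoch $j-1$, which is credited with $\delta_kv_j$. The total expected lead is therefore at least $-v_1$.

For an action $a$, match the channels of $\hat a\setminus a$ with those of $a\setminus\hat a$. The expected regret against $a$ is then at most $Mv_1$ plus the expected number of slots with $a_t\ne\hat a$. Now apply (a).

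(c) Fix a trial and a pair $(i,k)$, and put $X_t=\delta_k-\hat r_{t,i}+\hat r_{t,k}$. By (8), $\hat r_{t,i}\in[0,2]$. Conditionally on the past,
$$\mathbb EX_t\le-\epsilon\delta_k,\qquad X_t\le2/p_k,\qquad \mathbb EX_t^2\le8+2/p_k\le6/p_k.$$
Take $\eta=\epsilon\delta_kp_k/6$. Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\eta\sum_tX_t)$ is a supermartingale. By Ville's inequality, this pair raises an alarm with probability at most $e^{-\eta\rho_k}=e^{-\epsilon^2\theta/6}$. A union bound shows that each trial fails with conditional probability at most $\zeta=\epsilon^2/(4\Gamma)$.

The total retry weights of the epochs, including a refused retry, can thus be coupled below i.i.d. variables $W_j$ of mean $\sum_{d\ge1}(2\zeta)^d\le\epsilon^2/\Gamma$. Quitting requires $(W_1+\dots+W_j)/j>\epsilon/\Gamma$ for some $j$. These averages form a nonnegative reversed martingale. Doob's maximal inequality bounds the probability by $\epsilon$. ∎

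*Proof of Theorem 4:* At most $1+\log_2T$ stages begin by slot $T$. A guard in stage $m$ has $\delta\ge0.8/m$ and $\lambda_0\ge0.16/m$. Apply Theorem 1 and Lemma 3 conditionally on the history at the start of each subroutine, and charge $M$ for each survey slot. Stage $m$ then contributes at most
$$c\sqrt{MK2^m}+c_\epsilon K^4m^2(m+\log T)$$
to the regret. It makes at most $c_\epsilon(\Lambda+\Lambda\sqrt{M2^m/K}+m\log T)$ contacts. Summing over $m$ proves the adversarial claims.

In the stochastic regime, call survey $m$ *accurate* if every $\hat\mu_k$ is within $\epsilon/(4m)$ of the average of $\mu_k(t)$ over the survey. By Hoeffding's inequality, it is inaccurate with conditional probability at most $\epsilon/(Km^4)$. We bound three contributions.

*Guards after accurate surveys.* Every estimated difference has error at most $\epsilon/(2m)\le\epsilon\hat\Delta_k/2$. Hence $\hat a=a^\star$ and
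$$(1-3\epsilon)\Delta_k\le\delta_k\le\frac{\Delta_k}{1+\epsilon},\qquad \mu_{i_0}(t)-\mu_k(t)\le2\Delta_k.$$
By Lemma 3(c), the expected number of such guards is at most $1/(1-\epsilon)$. Concavity gives $\lambda_0\ge(1-8\epsilon)(1-3\epsilon)\lambda(\Delta)$. By Lemma 3(a), these guards contribute at most $c_\epsilon H\log K\log T$ regret and $(1+c\epsilon)\log(\Gamma T)/\lambda(\Delta)$ expected contacts.

*Guards after inaccurate surveys.* Multiply the bounds of Lemma 3(a) and (b) by $\epsilon/(Km^4)$ and sum over $m$. This gives at most $c\epsilon\log(\Gamma T)$ expected contacts and $c_\epsilon\log K\,(M+\log T)$ regret. Both fit the claimed limits, since $\lambda(\Delta)\le2$ and $H\ge1$.

*Steps 1 and 2.* For $m\ge2/\Delta$, an accurate survey always starts a guard. Such a stage is followed by another with conditional probability at most $2\epsilon\le1/5$. Steps 1 and 2 of stage $m$ last $2^m$ slots plus a number polynomial in $m$. Their expected total length is therefore finite, and they contribute a quantity bounded in $T$. ∎

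## VI. Numerical Results

We evaluate the leading coefficients as $\epsilon\to0$. These are values of the formulas, not simulations.

| $(K,M)$ | $\sqrt T$ in [1] | $\sqrt T$ in Theorem 1 | $\log T/\Delta_k$ in [1] | $\log T/\Delta_k$ in Theorem 2 |
|---|---|---|---|---|
| $(8,1)$ | 5.7 | 5.7 | 1 | 1 |
| $(8,2)$ | 10.9 | 8 | 2.8 | 1 |
| $(16,4)$ | 58.7 | 16 | 21.8 | 1 |

The optimal contact constant $1/\lambda(\Delta)$ is approximately $5.33$, $2.32$ and $1.31$ for $\Delta=0.1$, $0.25$ and $0.5$. The constants $c_\epsilon$ are large: they are polynomial in $1/\epsilon$ for Algorithm 1 and exponential for Algorithm 2. We make no claim about short horizons.

## VII. Conclusion

Square-root regret against oblivious adversaries and logarithmic stochastic regret do not require a report in every slot. In a stochastic environment with a unique best set, a horizon-free algorithm with both guarantees needs asymptotically $\log T/\lambda(\Delta)$ expected contacts, and any larger constant suffices. For fixed $K$ and $M$, both of our algorithms have the optimal stochastic orders of regret and signaling. As the network grows, the bounds for Algorithm 1 lose a factor $\sqrt{MK}$ in stochastic contacts, and those for Algorithm 2 lose a factor $\log K$ in stochastic regret. Whether one algorithm can avoid both losses remains open.

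## References

[1] S. Ye and S. Wang, "Toward order optimal channel access in unknown environments: An online learning method," *IEEE Trans. Commun.*, 2024, doi: 10.1109/TCOMM.2024.3434960.

[2] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *J. Mach. Learn. Res.*, vol. 22, no. 28, 2021.

[3] J. Zimmert, H. Luo, and C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," in *Proc. ICML*, 2019.

[4] T. Tsuchiya, S. Ito, and J. Honda, "Further adaptive best-of-both-worlds algorithm for combinatorial semi-bandits," in *Proc. AISTATS*, 2023.

[5] B. Chen, J. Lee, C. Kim, and J. Honda, "A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem," arXiv:2603.11764, 2026.

[6] S. Bubeck and A. Slivkins, "The best of both worlds: Stochastic and adversarial bandits," in *Proc. COLT*, 2012.

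[7] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, no. 2, 2016.

[8] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *Proc. NeurIPS*, 2019.

[9] C. Kalkanlı and A. Özgür, "Batched Thompson sampling," arXiv:2110.00202, 2021.

[10] H. Esfandiari, A. Karbasi, A. Mehrabian, and V. Mirrokni, "Regret bounds for batched bandits," arXiv:1910.04959, 2019.

[11] M. Qiao and K. Wu, "Adversarially batched online learning," arXiv:2611.17500, 2026.

[12] J. Zimmert and Y. Seldin, "An optimal algorithm for adversarial bandits with arbitrary delays," in *Proc. AISTATS*, 2020.

[13] S. Bubeck, Y. Li, Y. Peres, and M. Sellke, "Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without," in *Proc. COLT*, 2020.

[14] P. Auer and C.-K. Chiang, "An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits," in *Proc. COLT*, 2016.

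[15] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards," *IEEE Trans. Autom. Control*, vol. 32, no. 11, 1987.

[16] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, no. 3, 1949.
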